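\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\title{A Short Convergence Proof for Implicit Graduated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graduated optimization minimizes a nonconvex function by passing through
progressively less smoothed versions of it. The main theorem of Sato and
Iiduka (2025) asserts that their implicit version with momentum minimizes a
new $\sigma$-nice function to accuracy $\epsilon$ in
$\mathcal{O}(1/\epsilon^{1/p})$ rounds. This paper gives a short,
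self-contained proof of that rate for every $p\in(0,1]$. The proof needs no
convergence theorem for the inner solver, because one gradient step per
smoothing level is enough. The printed statement omits conditions on the
starting point and on the gradient noise. We supply such conditions and show
by example that the statement is false if either is dropped.
\end{abstract}

\section{Introduction}
A gradient method applied to a nonconvex loss can stop far from a global
minimizer. Graduated optimization \citep{BZ} addresses this by averaging the
objective $f$ at decreasing scales $\delta_1>\delta_2>\cdots$. Stage $m$ works
on the averaged function $\hat f_{\delta_m}$ and passes its last iterate to
stage $m+1$.

\citet{HLS} proved global convergence for $\sigma$-nice functions. They solve
each stage accurately by projected stochastic gradient descent (SGD), using a
high-probability theorem of \citet{RSS}. \citet{SI23} proposed controlling the
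scale through the learning rate and batch size, and introduced new
$\sigma$-nice functions. The current revision of that preprint instead treats
geometric schedules, with hypotheses on balls of radius $3\delta_m$.
\citet{SI25} added momentum and stated the rate
$\mathcal{O}(1/\epsilon^{1/p})$ for polynomial schedules (their Theorem~2).
Their argument imports an SGD convergence theorem, assigns an accuracy to each
stage, transfers the last accuracy to $f$, and sums the stage lengths. It takes
for granted that the iterates lie in the regions of strong convexity.

Our argument is closer to path following. \citet{GZ} track minimizers through
small changes of a homotopy parameter, and \citet{YPSQ} reduce a smoothing
parameter while staying in a convex region, both under different hypotheses.
\citet{IWIT} take one step per smoothing level and obtain stationary points. We
combine these ideas with the stage-to-stage triangle inequality of \citet{HLS}.

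\subsection{Contributions}
\textbf{1. A proof in which no subproblem is solved.} One gradient step
compensates for the movement of the minimizer until only
$\mathcal{O}(\sqrt M)$ of the $M$ stages remain. By then the loss is
$\mathcal{O}(\epsilon)$, and a descent inequality keeps it so
(Theorem~\ref{thm:main}). This removes the imported theorem, the stage
accuracies, and the estimate of the total stage length. The location of the
iterates is proved rather than assumed.

\noindent
\textbf{2. The conditions missing from the printed statement.} We show that the
conclusion fails for arbitrary starting points, and for SGD with unrestricted
batch sizes (Proposition~\ref{prop:ex}). Our corrected statement keeps the
original function class, schedules, output, and rate.

\section{Preliminaries}
\textbf{Notation.} We write $[M]:=\{1,\dots,M\}$ and $B(x;r)$ for the closed
Euclidean ball in $\R^d$. Matrices carry the operator norm. The global minimizer
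of $f\colon\R^d\to\R$ is $x^\star$, and the smoothing levels are
$\delta_1>\dots>\delta_M>\delta_{M+1}=0$.

\begin{dfn}[Smoothed function]
For $\delta\ge0$, set $\hat f_\delta(x):=\E[f(x-\delta u)]$, with $u$ uniform on
$B(0;1)$. Let $z_m$ be the global minimizer of $\hat f_{\delta_m}$, so that
$z_{M+1}=x^\star$.
\end{dfn}

We need the following property from \citet{SI25} only at the levels that the
algorithm visits.

\begin{dfn}[New $\sigma$-nice function]\label{dfn:nice}
The function $f$ is new $\sigma$-nice if, for each $m\in[M]$,

{\em (i)} $\|z_m-z_{m+1}\|\le\delta_m-\delta_{m+1}$;

{\em (ii)} $\hat f_{\delta_m}$ is $\sigma$-strongly convex on
$B(x^\star;d_m\delta_m)$ for some $d_m>1$.
\end{dfn}

No uniform lower bound on $d_m-1$ is assumed. A step in stage $m$ has the form
\begin{equation}\label{eq:step}
x^+=x-\eta_m\bigl(\nabla\hat f_{\delta_m}(x)+\omega\bigr),
\end{equation}
where $\eta_m$ is the learning rate and $\omega$ is the gradient error of that
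step.

\subsection{Assumptions}
\begin{assum}\label{as}
{\em (A1)} $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.

\noindent{\em (A2)} $f$ is $L_f$-Lipschitz.

\noindent{\em (A3)} Each error in stage $m$ satisfies $\E\|\omega\|^2\le v_m$.

\noindent{\em (A4)} $0<\eta_1<2/L$.

\noindent{\em (A5)} The starting point satisfies
$\|x_1-z_1\|+\|z_1-x^\star\|\le d_1\delta_1$.
\end{assum}

Conditions (A1)--(A3) follow from the standing assumptions of \citet{SI25}. Here
$v_m=0$ for gradient descent (GD), and $v_m=C^2/b_m$ for SGD with batch size
$b_m$ and single-sample variance at most $C^2$. Condition (A4) is a hypothesis of
the SGD theorem that they import. Condition (A5) is added. It says that the ball
about $z_1$ through $x_1$ lies in the first region of strong convexity.

\section{Implicit Graduated Optimization}
\textbf{The algorithm.} For the stochastic heavy ball (SHB) method with momentum
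$\beta_m\in[0,1)$, \citet{SI25} use the smoothing level
\begin{equation}\label{eq:level}
\delta_m=\eta_m\sqrt{(1+\hat\beta_m)\frac{C_{\rm SHB}^2}{b_m}
+\hat\beta_mK_{\rm SHB}^2},\qquad
\hat\beta_m:=\frac{\beta_m(\beta_m^2-\beta_m+1)}{(1-\beta_m)^2},
\end{equation}
where $C_{\rm SHB},K_{\rm SHB}>0$ are given. Algorithm~\ref{alg} is their
Algorithm~6, with $M$ rounded up and the stage lengths $T_m$ left free. Their
particular lengths are discussed in Remark~\ref{rem:T}.

\begin{algorithm}[ht]
\caption{Implicit graduated optimization with SHB}\label{alg}
\begin{algorithmic}
\REQUIRE $\epsilon,p\in(0,1]$, $\bar d>0$, $x_1$, $\eta_1$, $b_1$, $\beta_1$,
integers $T_m\ge1$
\STATE $\alpha_0:=\min\bigl\{\frac1{4L_f\delta_1(1+\bar d)},
\frac1{\sqrt2\sigma\delta_1}\bigr\}$,\quad
$M:=\lceil(\alpha_0\epsilon)^{-1/p}\rceil$
\FOR{$m=1$ to $M+1$}
\STATE Obtain $x_{m+1}$ from $x_m$ by $T_m$ steps of \eqref{eq:step}.
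\STATE If $m\le M$, choose $\eta_{m+1}\le\eta_m$, $b_{m+1}\ge b_m$,
$\hat\beta_{m+1}\le\hat\beta_m$ so that
$\delta_{m+1}=\bigl(\frac{M-m}{M-m+1}\bigr)^p\delta_m$.
\ENDFOR
\RETURN $x_{M+2}$
\end{algorithmic}
\end{algorithm}

Put $k_m:=M-m+1$. The ratio $\delta_m/\eta_m$ is nonincreasing, and $t^p\ge t$ on
$[0,1]$. Hence, for $m\in[M]$,
\begin{equation}\label{eq:sched}
\delta_m=\delta_1\Bigl(\frac{k_m}M\Bigr)^p,\qquad
\Delta_m:=\delta_m-\delta_{m+1}\le\frac{\delta_m}{k_m},\qquad
\eta_1\frac{k_m}M\le\eta_m\le\eta_1.
\end{equation}
Since $\delta_{M+1}=0$, stage $M+1$ either does not move ($\eta_{M+1}=0$) or uses
exact gradients (formally, $b_{M+1}=\infty$).

\medskip\noindent
\textbf{Convergence.} The following theorem is proved in Appendix~A.

\begin{thm}[Convergence of Algorithm~\ref{alg}]\label{thm:main}
Let $\epsilon,p\in(0,1]$, let $f$ be new $\sigma$-nice, and let
Assumption~\ref{as} hold. There are constants $\tau$ and $Q$, depending only on
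$d,L,\sigma,d_1,\delta_1,\eta_1$, such that any stage lengths with $T_1>\tau$
give
\begin{equation}\label{eq:main}
\E\bigl[f(x_{M+2})-f(x^\star)\bigr]\le
Q\Bigl(M^{-p}+\sum_{m=1}^M\frac{T_mv_m}{\delta_m^2}\Bigr).
\end{equation}
In particular, fix the input $\bar d\ge Q/(2L_f\delta_1)$. Use either GD, or SGD
with batches large enough that the sum in \eqref{eq:main} is at most
$\epsilon/(2Q)$. Then
\[
\E\bigl[f(x_{M+2})-f(x^\star)\bigr]\le\epsilon
\quad\text{after } M+1=\mathcal{O}(1/\epsilon^{1/p})\text{ stages.}
\]
If the $T_m$ are bounded independently of $\epsilon$, the number of gradient
steps is also $\mathcal{O}(1/\epsilon^{1/p})$.
\end{thm}

Formula \eqref{eq:level} enters the proof only through \eqref{eq:sched} and the
description of the last stage. The same proof therefore covers the SGD and
normalized SHB schedules (Algorithms~3 and~7 of \citealp{SI25}). The lower bound
on the input $\bar d$ affects only the constant in the rate.
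Remark~\ref{rem:d} removes it for all small $\epsilon$.

The noise condition is compatible with fixed $\eta_1$ and $\delta_1$. Indeed,
$\hat\beta_1$ takes every value in $[0,\infty)$, so \eqref{eq:level} can be
solved for $\beta_1$ whenever $b_1$ is large. If the required batch exceeds the
data set, one uses the full gradient.

\medskip\noindent
\textbf{Comparison with the printed statement.} Neither the starting condition
nor the noise condition can be dropped. Appendix~B proves the following.

\begin{prop}\label{prop:ex}
There is a new $1$-nice function on $\R$ satisfying {\em (A1)} and {\em (A2)},
with $L=1$, for which the following hold when $\delta_1=1$ and $\eta_1=1/2$,
whatever the stage lengths.

{\em (i)} With GD and $x_1=7$, the final error is $9$.

{\em (ii)} For every $b\ge1$, the function is a finite average of smooth losses
with gradient variance at most $1$, on which SGD with batch size $b$, constant
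momentum, and $x_1=x^\star$ has expected final error at least
$9(1-e^{-M/(3136b)})$.
\end{prop}

Thus, in the worst case, a constant batch size must be $\Omega(M/\epsilon)$. For
$p<1/2$ and bounded $T_m$, this is also the order that Theorem~\ref{thm:main}
requires, because then $\sum_m\delta_m^{-2}=\mathcal{O}(M)$.

\begin{rem}
The proof in \citet{SI25} uses, without justification, that
$x_{M+2}\in B(x^\star;d_M\delta_M)$, where $d_M\le\bar d$. If this is granted,
the accuracy claim takes one line for any inner solver:
$f(x_{M+2})-f(x^\star)\le L_f\bar d\,\delta_1\alpha_0\epsilon\le\epsilon/4$.
All of the difficulty lies in locating the iterates, so we do not use this
premise.
\end{rem}

\begin{rem}\label{rem:T}
The printed lengths are $T_m=H_4/(\sigma^2\delta_m^2-H_3\eta_m)$, where
$H_3\ge0$ and $H_4>0$ are unspecified constants from an upper bound for SGD.
Theorem~\ref{thm:main} applies to these lengths, rounded up, whenever they are
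positive and $H_4>\tau\sigma^2\delta_1^2$. However, they give
$T_M\ge H_4/(\sigma\delta_M)^2=\Omega(\epsilon^{-2})$. For these lengths and
$p>1/2$, the stated rate can therefore count only stages. (The last inequality in
the original step count is reversed.) With bounded lengths, the rate holds for
both stages and steps.
\end{rem}

\section{Conclusion}
The rate $\mathcal{O}(1/\epsilon^{1/p})$ follows from two properties of a single
gradient step: it contracts near the current minimizer, and it descends
everywhere up to the gradient error. We proved the rate for all new
$\sigma$-nice functions satisfying the standing assumptions and all
$p\in(0,1]$, with constants that depend on the dimension. We added conditions on
the starting point and the noise, without which the statement is false.

\section{A. Convergence analysis of Algorithm~\ref{alg}}
\subsection{A lemma for the analysis}
Both estimates below are of a standard kind. The first is a differential form of
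the quadratic bias bound in \citet{NS}. The second applies the volume comparison
of \citet{YNS} and \citet{DBW} to the Hessian.

\begin{lem}\label{lem}
Under {\em (A1)}, for $\delta>0$ the function $\hat f_\delta$ is $C^2$ with
$\|\nabla^2\hat f_\delta\|\le L$. Moreover, if $h:=\|x-y\|\le2\delta$, then
\[
|\partial_\delta\hat f_\delta(x)|\le L\delta,\qquad
\|\nabla^2\hat f_\delta(x)-\nabla^2\hat f_\delta(y)\|\le dLh/\delta.
\]
\end{lem}
\begin{proof}
Since $\E u=0$, we have
$\partial_\delta\hat f_\delta(x)=\E\langle\nabla f(x)-\nabla f(x-\delta u),u\rangle$,
which gives the first estimate. The Lipschitz map $\nabla f$ has a weak
derivative of norm at most $L$, and $\nabla^2\hat f_\delta(x)$ is its average
over $B(x;\delta)$. The balls $B(x;\delta)$ and $B(y;\delta)$ share a ball of
radius $\delta-h/2$. The fraction of either that lies outside the other is thus
at most $1-(1-\frac h{2\delta})^d\le\frac{dh}{2\delta}$. This gives the second
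estimate, and with it the continuity of the Hessian.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The one-step descent and contraction calculations below are classical; see
\citet{P}.

\begin{proof}
Set
\[
\mu:=\min\Bigl\{\frac\sigma2,\frac2{\eta_1}-L\Bigr\},\qquad
c:=\frac\sigma{4dL},\qquad A:=\frac2{c\mu\eta_1}.
\]
Then $\eta_m(L+\mu)\le2$. Since $\sigma\le L$, we also have $c\le1/4$,
$\mu\eta_m<1$, and $A>1$. Let $\tau$ be the least integer with
$(1-\mu\eta_1)^\tau d_1\le c$. Let $W$ be the sum of $\|\omega\|^2/\delta_m^2$
over all steps of all stages $m\in[M]$. We fix a realization of the errors and
take expectations only at the end.

\medskip\noindent\emph{Descent.}
Put $V_\delta:=\hat f_\delta+L\delta^2/2$. By Lemma~\ref{lem}, $V_\delta$ is
nondecreasing in $\delta$, and $f=V_0\le V_\delta\le f+L\delta^2$. A step with
$\eta_m>0$ and displacement $w=x^+-x$ increases $V_{\delta_m}$ by at most
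\[
\langle\nabla\hat f_{\delta_m}(x),w\rangle+\frac L2\|w\|^2
=-\langle\omega,w\rangle-\Bigl(\frac1{\eta_m}-\frac L2\Bigr)\|w\|^2
\le\frac{\|\omega\|^2}{2\mu}.
\]
Hence $f(x_{M+2})\le V_{\delta_j}(x_j)+\delta_1^2W/(2\mu)$ for every $j\in[M]$.
Since $\nabla f(x^\star)=0$, this yields
\begin{equation}\label{eq:desc}
f(x_{M+2})-f(x^\star)\le\frac L2\|x_j-x^\star\|^2+L\delta_j^2
+\frac{\delta_1^2W}{2\mu}.
\end{equation}

\medskip\noindent\emph{Tracking.}
Suppose that $W\le(c\mu)^2$, so that $\|\omega\|\le c\mu\delta_m$ throughout
stage $m$. Summing Definition~\ref{dfn:nice}(i) gives
$\|z_m-x^\star\|\le\delta_m$, so $\nabla^2\hat f_{\delta_m}(z_m)\succeq\sigma I$
by (ii). By Lemma~\ref{lem},
\begin{equation}\label{eq:hess}
\mu I\preceq\nabla^2\hat f_{\delta_m}\preceq LI
\quad\text{on }U_m:=B(z_m;2c\delta_m).
\end{equation}
The map $x\mapsto x-\eta_m\nabla\hat f_{\delta_m}(x)$ fixes $z_m$, and its
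Jacobian has norm at most $1-\mu\eta_m$ on $U_m$. Adding the error, we obtain
for $x\in U_m$
\begin{equation}\label{eq:contr}
\|x^+-z_m\|-c\delta_m\le(1-\mu\eta_m)\bigl(\|x-z_m\|-c\delta_m\bigr).
\end{equation}
So once stage $m$ is in $U_m$, all its later iterates lie within
$2c\delta_m-c\mu\eta_m\delta_m$ of $z_m$.

If $x_1\notin U_1$, then (A5) extends \eqref{eq:hess} and \eqref{eq:contr} for
$m=1$ to the ball $B(z_1;\|x_1-z_1\|)$, whose radius is at most $d_1\delta_1$.
Stage~1 stays in that ball and enters $U_1$ within $\tau$ steps, with at least
one step left.

Let $s\in[M]$ be the first index with $k_s^2\le AM$. It exists because $k_M=1$.
For $m<s$, \eqref{eq:sched} gives
\[
c\mu\eta_m\delta_m\ge\frac{2k_m}{AM}\,\delta_m\ge\frac{2\delta_m}{k_m}
\ge2\Delta_m.
\]
By induction on $m<s$, using Definition~\ref{dfn:nice}(i) and $2c\le1$,
\[
\|x_{m+1}-z_{m+1}\|\le(2c\delta_m-2\Delta_m)+\Delta_m\le2c\delta_{m+1},
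\]
that is, $x_{m+1}\in U_{m+1}$. Consequently,
\begin{equation}\label{eq:s}
\|x_s-x^\star\|\le2d_1\delta_s,\qquad
\delta_s^2=\delta_1^2(k_s^2/M^2)^p\le A\delta_1^2M^{-p}.
\end{equation}
When $s=1$, the first inequality comes directly from (A5).

\medskip\noindent\emph{Combining the bounds.}
If $W\le(c\mu)^2$, apply \eqref{eq:desc} with $j=s$ and use \eqref{eq:s}.
Otherwise apply it with $j=1$, and use (A5) and $1<W/(c\mu)^2$. In both cases,
\[
f(x_{M+2})-f(x^\star)\le Q(M^{-p}+W),\qquad
Q:=3Ld_1^2\delta_1^2\Bigl(A+\frac1{(c\mu)^2}\Bigr)+\frac{\delta_1^2}{2\mu}.
\]
Taking expectations proves \eqref{eq:main}. Finally,
$QM^{-p}\le Q\alpha_0\epsilon\le\epsilon/2$ when $\bar d\ge Q/(2L_f\delta_1)$.
Both counts follow from the definition of $M$.
\end{proof}

\begin{rem}[Arbitrary $\bar d$]\label{rem:d}
Suppose that $T_1\ge\tau+T$ and that all $T_m\ge T$. Iterating \eqref{eq:contr}
replaces the gain $c\mu\eta_m$ by
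\[
c\bigl(1-(1-\mu\eta_m)^T\bigr)\ge\tfrac c2\min\{1,T\mu\eta_m\},
\]
where we used $(1-y)^T\le1/(1+Ty)$. This gain is at least $2/k_m$ whenever
$k_m^2\ge\max\{16/c^2,\,2AM/T\}$. Defining $s$ by this threshold replaces
$M^{-p}$ in \eqref{eq:main} by
$\mathcal{O}(M^{-2p}+(TM)^{-p})=\mathcal{O}(\epsilon^2+T^{-p}\epsilon)$. With
$T$ a large constant, the conclusion of Theorem~\ref{thm:main} therefore holds
for any $\bar d>0$ and all sufficiently small $\epsilon$.
\end{rem}

\section{B. Proof of Proposition~\ref{prop:ex}}
\begin{proof}
Let $f$ be even, with $f(0)=0$ and $f'(x)=\min\{x,\max\{6-x,0\}\}$ for $x\ge0$.
Then $L=1$, $L_f=3$, and $f(x)=9$ for $|x|\ge6$. For $0<\delta\le1$, the odd
function
\[
\hat f_\delta'(x)=\frac{f(x+\delta)-f(x-\delta)}{2\delta}
\]
equals $x$ on $[-2,2]$, is nonnegative for $x\ge0$, and vanishes for $|x|\ge7$.
Hence every $z_m$ is $0$, and $f$ is new $1$-nice with $d_m=2$. GD started at
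$7$ never moves, which proves (i).

For (ii), choose a smooth $g$ with $0\le g'\le1$, with $g'=1$ on $[-1,1]$, and
with $g'=0$ outside $[-2,2]$. Put $J:=28b$ and $n:=2J^2$, and let
\[
f_1:=f+Jg,\qquad f_2:=f-Jg,\qquad f_3=\dots=f_n:=f.
\]
These losses average to $f$. At every smoothing level, a uniformly sampled
gradient has variance at most $2J^2/n=1$. Take $C_{\rm SHB}=1$ and
$K_{\rm SHB}=3$, and choose the momentum so that $\delta_1=1$. With constant
momentum and batch size, $\eta_m=\delta_m/2$. Thus $\eta_m\ge1/4$ in the first
$\lceil M/2\rceil$ stages.

At $0$, the average of $b$ independently sampled gradients is an integer multiple
of $J/b=28$. During these stages, a step from $0$ therefore either stays at $0$
or lands in $\{|x|\ge7\}$, where all later sampled gradients vanish. The second
outcome occurs whenever exactly one sample has index $1$ or $2$. This has
probability
\[
bJ^{-2}(1-J^{-2})^{b-1}\ge\frac{b}{2J^2}=\frac1{1568b}.
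\]
These stages contain at least $M/2$ steps. The final error is therefore $9$ with
probability at least $1-e^{-M/(3136b)}$.
\end{proof}

\end{document}
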